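\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}

\title[A short proof of the $1/N$-Nash property]{A Short Proof of the $1/N$-Nash Property for Markov Games of Mean-field-type on Finite Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ players who jump on a finite set during a finite time interval. The jump rates are linear in a control taken from a compact convex set, the running payoff is linear in the control minus its squared norm, and all coefficients have Lipschitz gradients in the empirical measure. Basna, Hilbert and Kolokoltsov showed that the mean field strategy is an $O(1/N)$-Nash equilibrium when the initial empirical measure is within $O(1/N)$ of its limit. We prove this by applying Dynkin's formula to two functions: the squared deviation of the empirical measure from the mean field, and an affine function of that deviation. No differentiability of the non-linear flow or of the value function in the measure is used. The same computation gives the order $1/N$ when the deviating player observes the whole system and the initial error is only $O(N^{-1/2})$. For such deviations this order is optimal.
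\end{abstract}

\maketitle

\section{Introduction}

A mean field game describes a large population of identical agents, each of whom feels the others only through their empirical distribution. For infinitely many agents this distribution becomes a deterministic curve, against which every agent solves an ordinary control problem. The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. One of its basic questions is how much an agent in a finite population can gain by abandoning the strategy of the limiting model.

We work in the model of Basna, Hilbert and Kolokoltsov \cite{BHK}. The state space is $\XX=\{1,\dots,k\}$. The probability measures on $\XX$ form the simplex $\Sigma\subset\RR^k$ with vertices $e_1,\dots,e_k$. A player who uses the control $u\in U$ in a population with distribution $p\in\Sigma$ moves according to the generator
\begin{equation}\label{A}
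 \Ab[t,p,u]f(i)=\sum_{j\in\XX}\nu_j(t,i,p)\,u_j\,\bigl(f(j)-f(i)\bigr),\qquad 0\le t\le T,
\end{equation}
where $f$ may be scalar or vector valued. She maximizes the expected sum of a terminal payoff $V^T(i,p)$ and the time integral of
\begin{equation}\label{J}
 J(t,i,p,u)=\sum_{\ell=1}^k J_{i\ell}(t,p)\,u_\ell-|u|^2 .
\end{equation}

\medskip
\noindent{\bf Hypothesis A.}
The set $U\subset\RR^k$ is non-empty, compact and convex. The rates $\nu_j(t,i,p)u_j$ are non-negative for $p\in\Sigma$ and $u\in U$, and $\nu_i(t,i,p)=0$.
\medskip

Suppose also that $\nu$, $J$ and $V^T$ are continuous in time and have Lipschitz gradients in $p$ (Hypothesis B below). The main result of \cite{BHK}, Theorem 6.6, says that the mean field strategy is then an $\epsilon$-Nash equilibrium with $\epsilon=O(1/N)$, provided the initial empirical measure is within $O(1/N)$ of its limit. Our aim is a short proof of this theorem.

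The difficulty is that the empirical measure $\mu_t$ fluctuates around the mean field $m_t$ at order $N^{-1/2}$. Coupling arguments, such as that of Cecchin and Fischer \cite{CF}, need only Lipschitz coefficients but give $\epsilon=O(N^{-1/2})$; see also \cite{GMS} for finite state games. The order $1/N$ is reached in \cite{BHK}, as in \cite{KLY,KTY}, by comparing the $N$-player propagator with the Koopman propagator of the kinetic equation. This requires second order regularity of the non-linear flow in its initial value. In \cite{BHK} it is combined with a sensitivity analysis of the HJB equation and a smoothing step. The $1/N$ estimates for uncontrolled systems in \cite{G,AG} also rest on second derivatives of the flow.

Our observation is that none of this regularity has to be established. In place of the function transported by the Koopman propagator we use the test function
\[
 v(t,i)+w(t,i)\cdot(\mu-m_t),
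\]
where $i$ is the state of the tagged player, and $v$ and $w$ solve linear ordinary differential equations. The equation for $w$ cancels all terms of first order in $\mu-m_t$. The remainder is quadratic, so a mean square bound makes it $O(1/N)$.

The tools are classical. The equation for $w$ is an adjoint equation, as in Pontryagin's principle, and the test function is formally the first Taylor polynomial at $m_t$ of the one used in \cite{KLY,BHK}. Second moments and Taylor's formula are used by Armbruster \cite{Ar} to prove mean field limits, and expansion around the limiting trajectory underlies the refined approximation of Gast and Van Houdt \cite{GV}. Our contribution is to combine these into a direct verification of the Nash property. Because the payoff is strongly concave in $u$, the argument also covers deviations that use full information. For linear-quadratic games, bounds of order $1/N$ against such deviations are given by Huang and Yang \cite{HY} and Liu \cite{Liu}.

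The paper is arranged as follows. Section 2 defines the $N$-player game and Section 3 the limiting game. Section 4 contains the two applications of Dynkin's formula. The theorem is stated and proved in Section 5, where it is also compared with the formulation in \cite{BHK}.

\section{The Jump Process of $N$ Players}

For a function $g$ of class $C^1$ near $\Sigma$ put
$\|g\|=\sup_\Sigma|g|+\sup_\Sigma|\nabla g|+\operatorname{Lip}_\Sigma(\nabla g)$.
Since $\Sigma$ is convex,
\begin{equation}\label{taylor}
 |g(q)-g(p)-\nabla g(p)\cdot(q-p)|\le\|g\|\,|q-p|^2,\qquad p,q\in\Sigma .
\end{equation}
Gradients are always taken in the measure variable.

\medskip
\noindent{\bf Hypothesis B.}
The functions $\nu_j(t,i,p)$, $J_{i\ell}(t,p)$ and $V^T(i,p)$ are continuous in $t$ and of class $C^1$ in $p$, for $p$ in a neighbourhood of $\Sigma$. Moreover, the numbers
\[
 \bar\nu=\sup_{t,i,j}\|\nu_j(t,i,\cdot)\|,\qquad
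 K=1+\sup_{t,i,\ell}\|J_{i\ell}(t,\cdot)\|+\max_i\|V^T(i,\cdot)\|
\]
are finite.
\medskip

Hypotheses A and B are assumed throughout. The letter $C$ denotes constants that depend only on $T$, $k$, $U$ and $\bar\nu$, and $O(r)$ denotes a quantity of norm at most $Cr$.

For $x\in\XX^N$ let $\mu^x=\frac1N\sum_n e_{x_n}$. The state $X_t=(X_t^1,\dots,X_t^N)$ of the game starts at a given point of $\XX^N$, and we write $\mu_t=\mu^{X_t}$. A \emph{control} of player $n$ is a predictable $U$-valued process $u^n$. It may depend on the past of all players. Player $n$ jumps to $j$ with intensity $\nu_j(t,X^n_{t-},\mu_{t-})u^n_{t,j}$, and no two players jump together; see \cite{CF} for a construction from Poisson random measures. Her payoff is
\[
 \EE\Bigl[\int_0^T J(t,X^n_t,\mu_t,u^n_t)\,dt+V^T(X^n_T,\mu_T)\Bigr].
\]
A \emph{decentralized feedback} is a Borel map $\beta:[0,T]\times\XX\to U$. It is identified with the control $\beta(t,X^n_{t-})$. Left limits play no role in time integrals and will be omitted.

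The only property of the process that we use is Dynkin's formula. Let $x^{n,j}$ be $x$ with $x_n$ replaced by $j$. For $\varphi(t,x)$ Lipschitz in $t$ set
\[
 \DD\varphi(t,x)=\partial_t\varphi(t,x)+\sum_{n=1}^N\sum_{j\in\XX}\nu_j(t,x_n,\mu^x)\,u^n_{t,j}\,
 \bigl(\varphi(t,x^{n,j})-\varphi(t,x)\bigr).
\]
Then
\begin{equation}\label{dynkin}
 \EE\,\varphi(s,X_s)=\varphi(0,X_0)+\EE\int_0^s\DD\varphi(t,X_t)\,dt,\qquad 0\le s\le T.
\end{equation}

\section{The Kinetic Equation and the Control Problem}

\begin{definition}
Let $m:[0,T]\to\Sigma$ and $V:[0,T]\times\XX\to\RR$ be of class $C^1$ in time. The triple $(m,V,\Gamma)$ is \emph{consistent} if $V$ solves the HJB equation
\begin{equation}\label{HJB}
 \begin{gathered}
 \partial_tV(t,i)+\max_{u\in U}\bigl\{J(t,i,m_t,u)+\Ab[t,m_t,u]V(t,i)\bigr\}=0,\\
 V(T,i)=V^T(i,m_T),
 \end{gathered}
\end{equation}
if $\Gamma(t,i)$ is the maximizer in \eqref{HJB}, and if $m$ solves the kinetic equation
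\begin{equation}\label{kin}
 \dot m_t=b(t,m_t),\qquad b(t,p)=\sum_{i,j}p_i\,\nu_j(t,i,p)\,\Gamma_j(t,i)\,(e_j-e_i).
\end{equation}
\end{definition}

Each component of $b(t,\cdot)$ has norm $\|\cdot\|$ at most $C$, because $\Gamma$ is bounded and does not depend on $p$. The theorem will hold for every consistent triple. For completeness we recall the standard argument that one exists, cf.\ \cite{GMS,CF}.

\begin{proposition}\label{exist}
For every $m_0\in\Sigma$ there is a consistent triple starting at $m_0$.
\end{proposition}

\begin{proof}
Fix $m\in C([0,T],\Sigma)$. The maximum in \eqref{HJB} is continuous in $t$ and Lipschitz in the vector $V(t,\cdot)$, with constant $C$. Hence \eqref{HJB} has a unique solution $V^m$, and $|V^m|\le CK$. The maximizer $\Gamma^m(t,i)$ is the Euclidean projection onto $U$ of the vector with components
\[
 \tfrac12\bigl[J_{i\ell}(t,m_t)+\nu_\ell(t,i,m_t)\bigl(V^m(t,\ell)-V^m(t,i)\bigr)\bigr].
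\]
By Gronwall's lemma $V^m$, and therefore $\Gamma^m$, is Lipschitz in $m$ for the supremum norms. Let $\Psi(m)$ be the curve of laws of the chain with initial law $m_0$ and rates $\nu_j(t,i,m_t)\Gamma^m_j(t,i)$. Then $\Psi$ is continuous. Its values lie in the compact convex set of $C$-Lipschitz curves in $\Sigma$ starting at $m_0$. Schauder's theorem gives a fixed point, which solves \eqref{kin}.
\end{proof}

From now on a consistent triple is fixed. For a decentralized feedback $\beta$, write $\Ab^\beta f(t,i)=\Ab[t,m_t,\beta(t,i)]f(t,i)$. The limiting payoff $v^\beta$ of $\beta$ is the solution of
\begin{equation}\label{v}
 \partial_tv+\Ab^\beta v+J(t,i,m_t,\beta(t,i))=0,\qquad v(T,i)=V^T(i,m_T).
\end{equation}
This is a linear system with bounded Borel coefficients. It has a unique Lipschitz solution, the equation holding for almost every $t$.

\begin{lemma}\label{opt}
We have $|v^\beta|\le CK$ and $v^\beta\le V=v^\Gamma$.
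\end{lemma}

\begin{proof}
The bound follows from Gronwall's lemma, and $V$ solves \eqref{v} for $\beta=\Gamma$. By \eqref{HJB}, the function $d=V-v^\beta$ satisfies $\partial_td+\Ab^\beta d\le0$ and $d(T,\cdot)=0$. Dynkin's formula for the chain generated by $\Ab^\beta$ gives $d\ge0$.
\end{proof}

\section{Estimates for the $N$-particle Approximation}

In this section players $2,\dots,N$ use the feedback $\Gamma$. Player $1$ uses an arbitrary control $u$, and $W(u)$ is her payoff. Put
\[
 \Delta(t,x)=\mu^x-m_t,\qquad \Delta_t=\Delta(t,X_t),\qquad \eta=\frac1N+|\Delta_0|^2 .
\]
A jump from $i$ to $j$ changes $\Delta$ by $(e_j-e_i)/N$, and only one player departs from $\Gamma$. Therefore
\begin{equation}\label{drift}
 \DD\Delta=b(t,\mu^x)-b(t,m_t)+O(1/N).
\end{equation}

\begin{lemma}\label{square}
For all $t\in[0,T]$ we have $\EE|\Delta_t|^2\le C\eta$.
\end{lemma}

\begin{proof}
The total jump rate is $O(N)$ and each jump of $\Delta$ is $O(1/N)$. Hence $\DD|\Delta|^2=2\Delta\cdot\DD\Delta+O(1/N)$. By \eqref{drift}, the Lipschitz continuity of $b$ and the bound $|\Delta|\le\sqrt2$, this is at most $C|\Delta|^2+C/N$. Now apply \eqref{dynkin} and Gronwall's lemma.
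\end{proof}

The next proposition compares $u$ with a decentralized feedback $\beta$. It is the heart of the proof.

\begin{proposition}\label{key}
Let $\beta$ be a decentralized feedback, let $v=v^\beta$, and set
\[
 h(t,i,p,u)=J(t,i,p,u)+\Ab[t,p,u]v(t,i).
\]
There is a function $w=w^\beta:[0,T]\times\XX\to\RR^k$ with $|w|\le CK$ such that, for every $N$ and every control $u$, with $\beta_t=\beta(t,X^1_t)$,
\begin{equation}\label{expansion}
\begin{split}
 W(u)={}&v(0,X_0^1)+w(0,X_0^1)\cdot\Delta_0\\
 &+\EE\int_0^T\bigl[h(t,X^1_t,m_t,u_t)-h(t,X^1_t,m_t,\beta_t)\bigr]dt\\
 &+O\Bigl(K\eta+K\,\EE\int_0^T|\Delta_t|\,|u_t-\beta_t|\,dt\Bigr).
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{opt}, $\|h(t,i,\cdot,u)\|\le CK$, and $\nabla h$ is affine in $u$ with coefficients $O(K)$. Let $B_t$ be the Jacobian matrix of $b(t,\cdot)$ at $m_t$. Define $w$ by the linear system
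\begin{equation}\label{w}
 \partial_tw+\Ab^\beta w+B_t^{\top}w+\nabla h(t,i,m_t,\beta(t,i))=0,\qquad
 w(T,i)=\nabla V^T(i,m_T).
\end{equation}
Its coefficients are $O(1)$ and its data are $O(K)$, so $|w|\le CK$. Consider
\[
 \varphi(t,x)=v(t,x_1)+w(t,x_1)\cdot\Delta(t,x).
\]

We suppress the arguments $t$ and $x_1$, and write $\mu$, $m$, $u$, $\beta$ for $\mu^x$, $m_t$, $u_t$, $\beta(t,x_1)$. The factors $w$ and $\Delta$ jump together only when player $1$ jumps. This happens at rate $O(1)$, and the product of the two increments is $O(K/N)$. Thus
\[
 \DD\varphi=\partial_tv+\Ab[\mu,u]v+\bigl(\partial_tw+\Ab[\mu,u]w\bigr)\cdot\Delta+w\cdot\DD\Delta+O(K/N).
\]
Add $J(\mu,u)$ to both sides. Then insert $\partial_tv=-h(m,\beta)$ from \eqref{v}, the value of $\partial_tw$ from \eqref{w}, and \eqref{drift}. The result is
\begin{align*}
 \DD\varphi+J(\mu,u)={}&h(m,u)-h(m,\beta)+O(K/N)\\
 &+\bigl[h(\mu,u)-h(m,u)-\nabla h(m,u)\cdot\Delta\bigr]\\
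 &+w\cdot\bigl[b(\mu)-b(m)-B\Delta\bigr]\\
 &+\bigl[\nabla h(m,u)-\nabla h(m,\beta)\bigr]\cdot\Delta\\
 &+\bigl[\Ab[\mu,u]w-\Ab[m,\beta]w\bigr]\cdot\Delta .
\end{align*}
The second and third lines are $O(K|\Delta|^2)$ by \eqref{taylor}. The fourth is $O(K|\Delta||u-\beta|)$. The fifth is $O(K|\Delta|^2+K|\Delta||u-\beta|)$, since the rates are Lipschitz in the measure and in the control. At the final time, \eqref{taylor} gives
\[
 V^T(x_1,\mu^x)=\varphi(T,x)+O\bigl(K|\Delta(T,x)|^2\bigr).
\]
By \eqref{dynkin} and Lemma \ref{square} it follows that
\[
 W(u)=\varphi(0,X_0)+\EE\int_0^T\bigl[\DD\varphi(t,X_t)+J(t,X_t^1,\mu_t,u_t)\bigr]dt+O(K\eta).
\]
Inserting the expansion of the integrand, and using Lemma \ref{square} once more, we obtain \eqref{expansion}.
\end{proof}

\section{The Mean Field Strategy as an $\epsilon$-Nash Equilibrium}

A strategy profile is an \emph{$\epsilon$-Nash equilibrium} with respect to a class of controls if no player can raise her payoff by more than $\epsilon$ by switching alone to a control of that class.

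\begin{theorem}\label{main}
Assume Hypotheses A and B, and let $(m,V,\Gamma)$ be a consistent triple. For every $N\ge1$ and every initial state in $\XX^N$, the profile in which all players use $\Gamma$ is an $\epsilon$-Nash equilibrium
\begin{itemize}
\item[i)] with respect to decentralized feedbacks, with
\[
 \epsilon=CK\Bigl(\frac1N+|\mu_0-m_0|\Bigr);
\]
\item[ii)] with respect to all controls, with
\[
 \epsilon=CK^2\Bigl(\frac1N+|\mu_0-m_0|^2\Bigr).
\]
\end{itemize}
The constant $C$ depends only on $T$, $k$, $U$ and $\bar\nu$. In particular, if $|\mu_0-m_0|\le k_1/N$, then i) holds with $\epsilon=C(1+k_1)K/N$.
\end{theorem}

\begin{proof}
By symmetry it suffices to consider player $1$. For $u=\beta$ both integrals in \eqref{expansion} vanish, so
\begin{equation}\label{diag}
 W(\beta)=v^\beta(0,X_0^1)+w^\beta(0,X_0^1)\cdot\Delta_0+O(K\eta).
\end{equation}

i) Subtract from \eqref{diag} the same formula for $\Gamma$. Since $v^\beta\le v^\Gamma$ by Lemma \ref{opt}, we get $W(\beta)-W(\Gamma)\le CK(|\Delta_0|+\eta)$. It remains to note that $|\Delta_0|^2\le\sqrt2\,|\Delta_0|$.

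ii) Take $\beta=\Gamma$ in Proposition \ref{key}, so that $v=V$. The function $u\mapsto h(t,i,m_t,u)$ is linear minus $|u|^2$, and it attains its maximum over the convex set $U$ at $\Gamma(t,i)$. Its derivative at that point in the direction $u-\Gamma(t,i)$ is therefore non-positive, whence
\[
 h(t,i,m_t,u)-h(t,i,m_t,\Gamma(t,i))\le-|u-\Gamma(t,i)|^2,\qquad u\in U.
\]
Put $a_t=|u_t-\Gamma(t,X^1_t)|$ and subtract \eqref{diag} from \eqref{expansion}. The terms at time $0$ cancel, and
\begin{align*}
 W(u)-W(\Gamma)&\le CK\eta+\EE\int_0^T\bigl(CK|\Delta_t|\,a_t-a_t^2\bigr)\,dt\\
 &\le CK\eta+\tfrac14C^2K^2\int_0^T\EE|\Delta_t|^2\,dt .
\end{align*}
Lemma \ref{square} and $K\ge1$ complete the proof.
\end{proof}

\begin{remark}[Comparison with \cite{BHK}]
Part i) is Theorem 6.6 of \cite{BHK}, where the deviations are feedbacks $\tilde\gamma(t,j)$ and $|x_0^N-x_0|\le k_1/N$. The two formulations correspond as follows.
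\begin{itemize}
\item[a)] Formulas \eqref{A} and \eqref{J} are the generator (1.2) and the cost function (4.3) of \cite{BHK}. Our $U$ is the closure of the control set used there, and its boundary need not be smooth.
\item[b)] We have $\mu_0=x_0^N$. The mean field may be started at $m_0=x_0$ or at $m_0=x_0^N$, since $C$ does not depend on the triple. No condition on the initial state of the tagged player is needed. A later starting time only shortens the horizon.
\item[c)] The bound in \cite{BHK} is $C(T)/N$ times the sum of $1$, norms of $J$, and the $C^2$-norm of $V^T$. We read the norms of $J$, in accordance with their use in Theorem 5.2 there, as uniform bounds on $J$ and its first two derivatives in the measure. The control set in \cite{BHK} has non-empty interior, so the coefficients $J_{i\ell}$ are controlled by the values of $J$ on $U$. Thus $K$ is at most $C$ times that sum, and i) has the same linear dependence on the payoffs.
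\end{itemize}
\end{remark}

\begin{remark}[Perturbed profiles]
The theorem remains true if all players use a decentralized feedback $\gamma$ with $\sup|\gamma-\Gamma|\le c/N$, with $C$ now depending also on $c$. Indeed, \eqref{drift} is unchanged, and so is the rest of Section 4. As $h$ is Lipschitz in $u$ with constant $CK$, formula \eqref{expansion} with $\beta=\Gamma$ and $u=\gamma$ shows that $W(\gamma)$ has the expansion \eqref{diag} of $W(\Gamma)$. By the Lipschitz dependence noted in the proof of Proposition \ref{exist}, this covers the optimal feedback against any continuous curve in $\Sigma$ within distance $O(1/N)$ of $m$, with $c$ depending on $K$. An example is the solution of \eqref{kin} started at $x_0^N$ instead of $x_0$.
\end{remark}

\begin{remark}[The order in ii) is optimal]
Let $k=2$, let $\nu_j(t,i,p)=1$ for $j\ne i$, and let $U$ be the closed unit disc centred at $(1,1)$. Take
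\[
 V^T=0,\qquad J(t,i,p,u)=2p_1u_i+2u_{3-i}-|u|^2 .
\]
A consistent triple is given by $m_t=(\frac12,\frac12)$, $V(t,i)=\frac54(T-t)$, $\Gamma_i(t,i)=\frac12$ and $\Gamma_{3-i}(t,i)=1$. Let $N$ be even and start half of the players in each state. Suppose that player $1$, when in state $i$, uses $u_i=\mu_{t-}(1)$ and $u_{3-i}=1$. The component $u_i$ does not affect her motion, so all players still switch states independently at rate $1$. Her gain is
\[
 \int_0^T\EE\bigl(\mu_t(1)-\tfrac12\bigr)^2dt=\frac1{4N}\int_0^T\bigl(1-e^{-4t}\bigr)\,dt,
\]
which is a positive multiple of $1/N$.
\end{remark}

\end{document}
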